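# Order-Optimal Mixed-Integer Formulations of the Dinkelbach Subproblem for Smooth Quantal Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who faces a human opponent often plans against a quantal response, and the optimal commitment is then a *Quantal Stackelberg Equilibrium* (QSE). The Dinkelbach-type algorithm of Černý et al. approximates a QSE by mixed-integer linear programs (MILPs). With $n$ follower actions, it spends $(K-1)n$ binary variables for an error of $O(n/K^2)$, provided that the players' payoffs are linearly dependent. Its bound for other games does not tend to zero.

We consider all general-sum games with $m$ leader actions and any fixed generator with a bounded second derivative. We (1) construct an MILP for every budget of binary variables; for $n<m$ and $K\ge2$, a budget of $n\log_2K$ gives error $O(\log(1+m/n)/(nK^2))$. We (2) prove that, for every budget, no mixed-integer convex formulation approximates the Dinkelbach subproblem uniformly at a better worst-case rate. Finally, (3) for logit followers with $n<m$ and precision $\lambda\le2^n$, we determine the optimal error up to absolute constants, including its dependence on $\lambda$.

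## 1 Introduction

Security applications of game theory compute strategies that are deployed against people, and people do not always choose a best response. The quantal response model [McKelvey and Palfrey, 1995] lets the follower play every action with a probability that grows with its utility. The leader's objective then becomes a non-concave ratio.

Yang et al. [2012] optimized this ratio in security games by binary search and piecewise-linear approximation. Černý et al. [2020] extended the method to normal-form games. Their main guarantee (their Proposition 5) covers *linearly dependent* games, in which each column of the leader's payoff matrix is a multiple of the follower's column. It bounds the leader's loss by $\epsilon+O(n/K^2)$, using $(K-1)n$ binary variables and search precision $\epsilon$. For other games (their Proposition 6), the bound contains a term that does not decrease with $K$. For a logit follower with precision $\lambda$, both bounds grow exponentially in $\lambda$. Later work treated extensive-form games [Černý et al., 2021; Milec et al., 2021] and related fractional programs [Pham et al., 2022].

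Existing tools repair some of these weaknesses. The factor $n$ disappears if all $n$ terms of the denominator are kept in the analysis. Logarithmic encodings [Vielma et al., 2010] represent $K$ segments with $\lceil\log_2K\rceil$ binary variables. Discretizing the bilinear terms [Kolodziej et al., 2013; Beach et al., 2022] makes the general-sum error vanish, at the price of further binary variables. These tools treat each follower action separately, and they do not tell us what accuracy a given number of binary variables can buy.

We answer that question. For $m\ge2$ leader actions, $n$ follower actions and $b\ge1$ binary variables, put

$$
r=\min\{n,m-1\},\quad s=\min\{b,r\},\quad K=2^{b/r},\quad
\rho=\min\Big\{1,\frac{\log_2(1+m/s)}{s}\Big\},\quad R=\frac{\rho}{K^2}.\tag{1}
$$

For every general-sum game and every generator with a bounded second derivative, we obtain a loss of $\epsilon+O(\Lambda R)$ from MILPs of size polynomial in $m,n,K$ (Theorem 6). Here $\Lambda$ depends only on the generator, and the hidden constant is absolute. This goes beyond the repaired bounds in three ways:

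- General-sum games cost no more binary variables than linearly dependent ones.
- The error gains the factor $\rho$, which can be small even with far fewer binary variables than follower actions.
- For logit followers $\Lambda=\lambda+\lambda^2$, so the exponential factor is gone.

We then show that $R$ is the optimal worst-case rate for every such generator (Theorem 10). The lower bound needs no complexity assumption. It allows unbounded integer variables and convex constraints of any size. It concerns uniform approximation of the subproblem, which is the property behind both the earlier guarantees and ours. It is not a lower bound on the running time of arbitrary algorithms.

Our proofs build on several known ideas. Adding and subtracting a convex function is standard in global optimization (see [Beach et al., 2020]), and we combine it with a Legendre transform in one variable. Sparsification by sampling is due to Maurey [Pisier, 1981] and is widely used in games [Lipton et al., 2003; Barman, 2015; Cheng et al., 2015]. The quantity $\sqrt R$ has the form of the entropy estimates for convex hulls of Carl and Pajor [1988]. The lower bound uses the parity argument of the midpoint lemma [Lubin et al., 2017].

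## 2 Background

A normal-form game consists of payoff matrices $A,B\in[0,1]^{m\times n}$ for the leader and the follower. Any game takes this form after rescaling the payoffs and the generator's argument. Let $\Delta$ be the simplex of the leader's mixed strategies. For $x\in\Delta$, follower action $j$ gives the two players

$$z_j(x)=\sum_i x_iA_{ij},\qquad y_j(x)=\sum_i x_iB_{ij}.$$

**Definition 1.** A *generator* is a continuous, strictly increasing function $g:[0,1]\to(0,\infty)$. It is *smooth* if it is twice differentiable with a bounded second derivative. A *QSE* is a maximizer over $\Delta$ of

$$U(x)=\frac{\sum_j z_j(x)\,g(y_j(x))}{D(x)},\qquad D(x)=\sum_j g(y_j(x)).$$

Our $g$ is the composition of the quantal and expected-utility functions of Černý et al. [2020]. The *logit* generator is $g(t)=e^{\lambda t}$ with $\lambda>0$. We measure the regularity of a generator as follows.

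**Definition 2.** Let $\lambda\ge0$ and $\Lambda\ge\lambda^2$. A function $W:\mathbb R\to(0,\infty)$ is a *$(\lambda,\Lambda)$-envelope* of a smooth generator $g$ if $\ln W$ is $\lambda$-Lipschitz and

$$\max\{|g''|,\,(1+\lambda)|g'|\}\le W\le\Lambda g\quad\text{on }[0,1].$$

Every smooth generator has the constant envelope $W=\sup\max\{|g'|,|g''|\}$, with $\lambda=0$ and $\Lambda=W/g(0)$. The logit generator has the envelope $W(t)=\Lambda e^{\lambda t}$ with $\Lambda=\lambda+\lambda^2$.

Given an envelope, fix a function $\Phi$ with $\Phi''=4W$. In the two examples it is a quadratic and an exponential. The *size* of a program is its number of variables and constraints. In construction times, evaluations of $g,g',\Phi,\Phi'$ and arithmetic on their values have unit cost.

We use two standard facts. First, $\binom ak\le(ea/k)^k$. Second, by Hoeffding's lemma [Hoeffding, 1963], a sum $X$ of independent centered variables with ranges of lengths $l_i$ satisfies $\mathbb E e^{\theta X}\le\exp(\theta^2\sum_i l_i^2/8)$ for all real $\theta$.

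## 3 Dinkelbach-Type Formulations and Their Error

The method of Dinkelbach [1967] replaces the ratio $U$ by the subproblems of maximizing

$$F_p(x)=\sum_j (z_j(x)-p)\,g(y_j(x))=D(x)\,(U(x)-p),\qquad p\in[0,1].$$

**Definition 3.** A *formulation with $b$ integer variables* is a convex set of points $(x,\theta,\chi,\sigma)$, where $x\in\Delta$, $\theta\in\mathbb R$, $\sigma\in\mathbb R^b$, and $\chi$ is a vector of auxiliary variables. Its value $\Psi(x)$ is the supremum of $\theta$ over its points with the given $x$ and with $\sigma\in\mathbb Z^b$. It has *error at most $\eta$* for $F_p$ if

$$|\Psi(x)-F_p(x)|\le\eta D(x)\qquad\forall x\in\Delta.$$

An MILP is a formulation in which $\theta$ is bounded above by the objective. Since $|F_p|\le D$, the *trivial* formulation $\Psi=0$ has error at most 1.

The binary search of Yang et al. [2012] and Černý et al. [2020] converts this error into a bound on the leader's loss.

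**Observation 1.** *Suppose that every $F_p$ has an MILP with error at most $\eta$, and let $\epsilon\in(0,1)$. Solving $\lceil\log_2(1/\epsilon)\rceil$ of these programs gives a strategy $\hat x$ with $U(\hat x)\ge\max U-\epsilon-2\eta$.*

*Proof.* Start with $p_-=0$, $p_+=1$ and any $\hat x$. In each round, solve the program for $p=(p_-+p_+)/2$. If its optimum is nonnegative, the maximizer has $U\ge p-\eta$; store it as $\hat x$ and set $p_-=p$. Otherwise $U<p+\eta$ everywhere; set $p_+=p$. The inequalities $U(\hat x)\ge p_--\eta$ and $\max U\le p_++\eta$ hold throughout, and at the end $p_+-p_-\le\epsilon$. ∎

From now on we fix $p$ and study the error for $F_p$.

## 4 Solving the Dinkelbach Subproblem

Each term of $F_p$ has the form $\zeta g(y)$, with $\zeta=z-p\in[-1,1]$ and $y\in[0,1]$. In a general-sum game these two arguments vary independently. We first show that a single discretized parameter per term is enough. We then encode the $n$ parameters jointly.

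### Separation via Conjugation

For a *slope* $v\in\mathbb R$, define

$$h_{v,\zeta}(t)=\zeta g(t)+\Phi(t)-vt,\qquad \Gamma_v(\zeta,y)=h_{v,\zeta}(y)-\min_{t\in[0,1]}h_{v,\zeta}(t)\ge0.$$

Then

$$\zeta g(y)-\Gamma_v(\zeta,y)=\min_{t\in[0,1]}h_{v,\zeta}(t)+\big(vy-\Phi(y)\big).$$

The right side is a concave function of $\zeta$ plus a concave function of $y$. Thus each slope gives a separable concave minorant of $\zeta g(y)$, with gap $\Gamma_v$. The next lemma identifies the slope at which the gap vanishes and shows that nearby slopes have a second-order gap.

**Lemma 2.** *For $\zeta\in[-1,1]$ and $y\in[0,1]$, the equation $\Phi'(c)=\Phi'(y)+\zeta g'(y)$ has a unique solution $c=c(\zeta,y)$. It satisfies*

$$c\in[-\tfrac12,\tfrac32],\qquad |\partial_\zeta c|\le\tfrac12,\qquad \tfrac38\le\partial_yc\le\tfrac52.\tag{2}$$

*Moreover, for $u\in\mathbb R$ and $d=|u-c(\zeta,y)|$,*

$$\Gamma_{\Phi'(u)}(\zeta,y)\le22\,\Lambda\, g(y)\,d^2e^{\lambda d}.\tag{3}$$

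*Proof.* Let $\tau=1/(2+2\lambda)$. On $[y-\tau,y+\tau]$ we have $W(y)/2\le W\le2W(y)$. On each half of this interval, $\Phi'$ therefore increases by at least $2\tau W(y)\ge|g'(y)|$. So a solution exists within distance $\tau\le1/2$ of $y$. It is unique because $\Phi'$ is strictly increasing. Differentiation gives

$$\partial_\zeta c=\frac{g'(y)}{4W(c)},\qquad \partial_yc=\frac{4W(y)+\zeta g''(y)}{4W(c)},$$

and (2) follows from $W(y)/2\le W(c)\le2W(y)$.

Write $h=h_{\Phi'(u),\zeta}$. Its derivative $h'(t)=\Phi'(c(\zeta,t))-\Phi'(u)$ is increasing and has the sign of $c(\zeta,t)-u$. As $\partial_yc\ge3/8$, the minimizer $t^*$ of $h$ on $[0,1]$ satisfies $|t^*-y|\le8d/3$. Also,

$$|h'(y)|\le4d\,e^{\lambda d}W(c(\zeta,y))\le8d\,e^{\lambda d}W(y).$$

By convexity, $h(y)-h(t^*)\le|h'(y)|\,|y-t^*|\le\frac{64}3W(y)d^2e^{\lambda d}$. This implies (3). ∎

### The Mixed-Integer Program

Let $V$ be a finite set of slopes. A *decoder* is a Boolean circuit that maps $\sigma\in\{0,1\}^b$ to slopes $v_1(\sigma),\dots,v_n(\sigma)\in V$. Its outputs are the indicators $\gamma_{jv}$ of the events $v_j(\sigma)=v$.

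We impose a decoder by the usual linear constraints. A NOT gate is $o=1-a$, and an AND gate is $\max\{0,a+a'-1\}\le o\le\min\{a,a'\}$. Binary inputs force the correct value at every gate, so only $\sigma$ has to be declared integer.

Choose an integer $N\ge\max\{1,\lambda\}$ and let $T=\{0,1/N,\dots,1\}$. A bar denotes piecewise-linear interpolation on $T$. Our program consists of the decoder constraints, $x\in\Delta$, and

$$
\begin{aligned}
\max\ \ &\sum_j\Big(\alpha_j-\beta_j+\sum_{v\in V}v\,y_{jv}\Big)\\
&\alpha_j\le(z_j(x)-p)\,g(t)+\Phi(t)-t\sum_{v\in V}v\,\gamma_{jv}&&\forall j,\ \forall t\in T,\\
&\beta_j\ge l(y_j(x))&&\forall j,\ \forall\text{ affine pieces }l\text{ of }\overline\Phi,\\
&\sum_{v\in V}y_{jv}=y_j(x),\qquad 0\le y_{jv}\le\gamma_{jv}&&\forall j,\ \forall v\in V.
\end{aligned}\tag{4}
$$

**Lemma 3.** *The value of (4) satisfies*

$$|\Psi(x)-F_p(x)|\le\frac{2\Lambda}{N^2}D(x)+\min_\sigma\sum_j\Gamma_{v_j(\sigma)}\big(z_j(x)-p,\,y_j(x)\big).$$

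*Proof.* Fix $x$ and $\sigma$, and drop the index $j$. Since $\overline\Phi$ is convex, the optimal contribution of one action is

$$\psi=\min_{t\in T}h_{v,\zeta}(t)+vy-\overline\Phi(y).$$

On the grid interval containing $y$ we have $W\le eW(y)$. The standard interpolation bound gives

$$|\overline g(y)-g(y)|\le\frac{eW(y)}{8N^2},\qquad 0\le\overline\Phi(y)-\Phi(y)\le\frac{eW(y)}{2N^2}.$$

The minimum over $T$ is at most $\overline h_{v,\zeta}(y)$. Hence $\psi\le\zeta\overline g(y)\le\zeta g(y)+2W(y)/N^2$. It is also at least the minimum over $[0,1]$. Hence $\psi\ge\zeta g(y)-\Gamma_v(\zeta,y)-2W(y)/N^2$. Sum over $j$, use $W\le\Lambda g$, and maximize over $\sigma$. ∎

Write $c_j(x)=c(z_j(x)-p,\,y_j(x))$. Rounding these numbers one at a time already removes the assumption of linear dependence.

**Proposition 4.** *Let $g$ have a $(\lambda,\Lambda)$-envelope and let $J$ be a power of two. In every game, $F_p$ has an MILP of size polynomial in $m,n,J$, with at most $n\log_2J$ binary variables and error at most $62\Lambda/J^2$.*

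*Proof.* If $J<\lambda$, the trivial formulation suffices. Otherwise take $N=J$ and split $[-1/2,3/2]$ into $J$ equal intervals. The $j$-th group of $\log_2J$ bits selects the midpoint $u_j$ of an interval, and $v_j=\Phi'(u_j)$. For every $x$, some choice has $|u_j-c_j(x)|\le1/J$ for all $j$. Lemmas 2 and 3 bound the error by $(2+22e)\Lambda/J^2$. ∎

### Sharing Binary Variables via Sampling

The numbers $c_j(x)$ all come from one mixed strategy, so they have a shorter joint description. For $k\ge1$, let $\Delta_k$ be the set of strategies whose probabilities are multiples of $1/k$, and put $\nu_k^2=\min\{k,m-1\}/k^2$. Let $\Delta_0$ consist of one fixed pure strategy, and put $\nu_0=1$.

**Lemma 5.** *(a) For every $x\in\Delta$ and $k\ge0$, there is a random $w\in\Delta_k$ such that*

$$\mathbb E\exp\big(\theta|c_j(w)-c_j(x)|\big)\le2\exp(2\theta^2\nu_k^2)\qquad\forall j,\ \forall\theta\ge0.$$

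*(b) Let $L=\log_2(1+m/s)$ and $k_0=\lfloor s/(8L)\rfloor$. Then $|\Delta_{k_0}|\le2^s$ and $\nu_{k_0}\le4\sqrt\rho$.*

*Proof.* (a) If $k=0$, the difference is at most 2, and $2\theta\le\ln2+2\theta^2$.

If $k\ge1$, take $\lfloor kx_i\rfloor$ copies of each action $i$. At most $\min\{k,m-1\}$ further actions are needed to reach $k$. Draw them independently, with probabilities proportional to the fractional parts of $kx_i$. The empirical distribution $w$ of all $k$ actions has mean $x$. By Hoeffding's lemma, both $Z=z_j(w)-z_j(x)$ and $Y=y_j(w)-y_j(x)$ have moment generating functions at most $\exp(\theta^2\nu_k^2/8)$. By (2),

$$|c_j(w)-c_j(x)|\le\tfrac16\cdot3|Z|+\tfrac56\cdot3|Y|.$$

Convexity of the exponential bounds the required expectation by $2\exp(9\theta^2\nu_k^2/8)$.

(b) If $k_0=0$, then $\rho\ge1/8$ and both claims hold. Otherwise $\rho=L/s$ and $\nu_{k_0}^2\le1/k_0\le16\rho$. The function $k\mapsto(e(m+s)/k)^k$ increases on $(0,m+s]$, and $L\ge1$. Therefore

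$$|\Delta_{k_0}|=\binom{m-1+k_0}{k_0}\le\big(8eL\,2^L\big)^{s/(8L)}\le2^s.\qquad∎$$

We can now prove the main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $g$ be a smooth generator with a $(\lambda,\Lambda)$-envelope. For every $m\times n$ game, $p\in[0,1]$ and $b\ge1$, the subproblem $F_p$ has an MILP with at most $b$ binary variables and error at most $C\Lambda R$. Its size and construction time are polynomial in $m,n,K$. Consequently, binary search with precision $\epsilon$ returns a strategy $\hat x$ with*

$$\max_{x\in\Delta} U(x)-U(\hat x)\le\epsilon+2C\Lambda\,\min\Big\{1,\frac{\log_2(1+m/s)}s\Big\}\,4^{-b/r}.$$

*Proof.* Put $\delta=2^{10}\sqrt R$ and $N=\lceil R^{-1/2}\rceil$. If $\Lambda\delta^2>1$, use the trivial formulation. Otherwise $\lambda\delta\le1$ and $N\ge\lambda$.

Let $G=\frac1N\mathbb Z\cap[-1,2]$ and $V=\Phi'(G)$. The decoder will compute points $u_j(\sigma)\in G$ and select the slopes $\Phi'(u_j(\sigma))$. We arrange that for every $x$ there is a distribution of $\sigma$ with

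$$\mathbb E\exp(2d_j/\delta)\le8\quad\forall j,\qquad\text{where }d_j=|u_j(\sigma)-c_j(x)|.\tag{5}$$

This suffices. Since $t^2\le e^t$ for $t\ge0$, we have $d_j^2e^{\lambda d_j}\le\delta^2e^{2d_j/\delta}$. By (3), the expected sum of the gaps is at most $176\Lambda\delta^2D(x)$. Lemma 3 then bounds the error by $178\Lambda\delta^2$, so $C=2^{28}$ works.

Given $w\in\Delta_k$, a circuit of size polynomial in $m,n,k,N$ can compute points $\hat c_j(w)\in G$ with

$$|\hat c_j(w)-c_j(w)|\le4/N\le4\sqrt R.\tag{6}$$

The circuit stores the payoffs rounded to the nearest point of $T$, averages them under $w$, and rounds again. This gives points of $T$ within $1/N$ of $z_j(w)$ and $y_j(w)$. It then looks up the corresponding value of $c$, rounded to $G$, in a table with $(N+1)^2$ entries. Inequality (6) follows from (2).

*Case 1: $K\le64$.* The input selects $w\in\Delta_{k_0}$, which takes at most $s\le b$ bits, and $u_j=\hat c_j(w)$. Here $\nu_{k_0}\le4K\sqrt R\le\delta/4$. Lemma 5(a) and (6) bound the expectation in (5) by $2\exp(1/2+1/128)<8$.

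*Case 2: $K>64$ and $r=m-1$.* Use the same decoder with $\Delta_k$ for $k=r\lfloor K/4\rfloor$. There are enough inputs, because

$$|\Delta_k|=\binom{k+r}r\le\big(e(1+K/4)\big)^r\le K^r=2^b.$$

Here $s=r$ and $\rho\ge1/r$, so $\nu_k^2=r/k^2\le64/(rK^2)\le64R$. Thus $\nu_k\le\delta/4$, and (5) follows as in Case 1.

*Case 3: $K>64$ and $r=n$.* Now $s=n$, and we add a correction to the sampled point. Put $J=\lfloor K/16\rfloor\ge K/20$. Let $a$ be the least multiple of $1/N$ that is at least $14\sqrt\rho/J$. Then $a\le281\sqrt R\le\delta$.

The input selects $w\in\Delta_{k_0}$ and $\iota\in\mathbb Z^n$ with $\|\iota\|_1\le nJ$. The decoder sets $u_j=\hat c_j(w)+a\iota_j$, clipped to $[-1,2]$. Counting $w$, the signs and the absolute values separately, the number of choices is at most

$$2^n\cdot2^n\binom{nJ+n}n\le\big(4e(J+1)\big)^n\le K^n=2^b.$$

Fix $x$. Lemma 5(a) with $\theta=1/(2\nu_{k_0})$ and Jensen's inequality give

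$$\mathbb E|c_j(w)-c_j(x)|\le(1+2\ln2)\,\nu_{k_0}\le10\sqrt\rho.$$

By (6), some $w$ therefore has $\sum_j|\hat c_j(w)-c_j(x)|\le14n\sqrt\rho$. Let $\iota_j$ be $(c_j(x)-\hat c_j(w))/a$ rounded toward zero. Then $\|\iota\|_1\le nJ$, no clipping occurs, and $d_j\le a\le\delta$. This single input satisfies (5), since $e^2<8$.

It remains to check the size. The decoder reads $\sigma$ as an integer and splits it into indices by division with remainder. Unused inputs are mapped to a default choice. Apart from signs, each index names a vector of nonnegative integers with a prescribed sum or a bound on its sum. Such a vector is recovered from its lexicographic rank one coordinate at a time, by comparing the rank with sums of binomial coefficients [Cover, 1973]. The coordinate sums are at most $rK$. Also $b\le rK$ and $N\le\sqrt r\,K+1$. So the decoder and program (4) have polynomial size and construction time. Observation 1 gives the last claim. ∎

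We have not optimized $C$, and Proposition 4 gives the better numerical bound for games of moderate size. Note that $R\le\log_2(1+m)/b$ always holds. Hence $O(1+\Lambda\eta^{-1}\log m)$ binary variables achieve error $\eta$, regardless of the number of follower actions.

Because $C$ is absolute, the theorem also gives a guarantee for generators with kinks or infinite derivatives.

**Corollary 7.** *Let $g$ be any generator, and let $\omega$ be the largest change of $\ln g$ over a subinterval of $[0,1]$ of length $\sqrt R$. In every game, $F_p$ has an MILP of size polynomial in $m,n,K$, with at most $b$ binary variables and error $O(\omega)$. The constant is absolute.*

*Proof.* If $\omega>1$, use the trivial formulation. Otherwise extend $\ln g$ by constants and convolve it twice with the uniform density on $[-\sqrt R/2,\sqrt R/2]$. The result $\varphi$ satisfies

$$|\varphi-\ln g|\le\omega,\qquad|\varphi'|\le\omega/\sqrt R,\qquad|\varphi''|\le2\omega/R.$$

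So $\tilde g=e^\varphi$ has the envelope $\Lambda\tilde g$, with $\lambda=\omega/\sqrt R$ and $\Lambda=3\omega/R$. Theorem 6 gives error $3C\omega$ for $\tilde g$. Since $|\tilde g-g|\le2\omega g$ and $\tilde g\le eg$, the same program has error at most $(3eC+2)\omega$ for $g$. ∎

### Nearly Rational Logit Followers

When $\lambda$ is large, it is better to encode the logit weights than the utilities. This gives an error bound that does not grow with $\lambda$.

**Proposition 8.** *Let $g(t)=e^{\lambda t}$ with $1\le\lambda\le2^n$, and let $n<m$. In every game, $F_p$ has an MILP of size polynomial in $m,n,K,\lambda$, with at most $b$ binary variables and error $O(1/K^2)$. The constant is absolute.*

*Proof.* If $K<82$, use the trivial formulation. Otherwise put $J=\lfloor K/82\rfloor$ and $N=\lceil\lambda K\rceil$. The logit envelope allows $\Phi(t)=\kappa e^{\lambda t}$ with $\kappa=4+4/\lambda\in[4,8]$.

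Let $P=(\kappa+\zeta)e^{\lambda y}$, so that $3g(y)\le P\le9g(y)$. For $0\le Q\le P$, substituting $\tau=\lambda(t-y)$ gives

$$\Gamma_{\lambda Q}(\zeta,y)\le\sup_{\tau\in\mathbb R}\{P(1-e^\tau)+Q\tau\}=P-Q+Q\ln\frac QP\le\frac{(P-Q)^2}P\le4\big(\sqrt P-\sqrt Q\big)^2,$$

where $0\ln0=0$.

The decoder selects an integer $1\le i\le5\lambda$ and a vector $\iota\in\mathbb Z_{\ge0}^n$ with $\|\iota\|_1\le2nJ$. It outputs the slopes $\lambda Q_j$, where $Q_j=2^i\iota_j^2/J^2$. The number of choices is at most

$$5\lambda\binom{2nJ+n}n\le10^n(3eJ)^n\le K^n=2^b,$$

and they are decoded as in Theorem 6.

Given $x$, let $P_j$ be the value of $P$ for action $j$. The mean of the $P_j$ lies in $[3,9e^\lambda]$, so it lies in $[2^i,2^{i+1})$ for an admissible $i$. Take $\iota_j=\lfloor J\sqrt{P_j/2^i}\rfloor$. Cauchy–Schwarz gives $\|\iota\|_1\le2nJ$. The gaps sum to at most $4n2^i/J^2\le36D(x)/J^2$. By Lemma 3, the error is at most $36/J^2+4/K^2$. ∎

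## 5 Limitations of Mixed-Integer Formulations

We now show that the rate $R$ cannot be improved. The first step is to construct more than $2^b$ strategies whose payoff vectors are far apart and have few large coordinates.

**Lemma 9.** *For all $m\ge2$ and $n,b\ge1$, there are a matrix $S\in[-1,1]^{m\times n}$ and a finite set $X\subset\Delta$ with $|X|>2^b$ such that the vectors $\xi(x)=S^{\mathsf T}x$ satisfy*

$$\|\xi(x)-\xi(x')\|_1\ge\frac{n\sqrt R}{500},\qquad\sum_je^{|\xi_j(x)|/\sqrt\rho}\le10n\tag{7}$$

*for all distinct $x,x'\in X$.*

*Proof.* We first work in $\mathbb R^s$. Put

$$\ell=\min\{s,\lfloor\log_2(1+(m-1)/s)\rfloor\}\ge1,\qquad k=\lceil s/\ell\rceil.$$

With $L=\log_2(1+m/s)$, we have $\min\{s,L/4\}\le\ell\le\min\{s,L\}$. Hence $\rho/8\le1/k\le\rho$.

Split the coordinates into $\ell$ groups of nearly equal size. Each size lies in $[k/2,k]$. Let $H$ be the block-diagonal matrix whose block for a group of size $q$ has entries $\cos(2\pi ii'/q-\pi/4)$ for $0\le i,i'<q$. This block is a scaled discrete Hartley matrix, with Gram matrix $(q/2)I$. Thus $|\det H|\ge(\sqrt k/2)^s$.

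Color the coordinates with $k$ colors so that no color repeats within a group. There are at most $1+k(2^\ell-1)\le m$ monochromatic subsets, counting the empty one. The convex hull of their indicator vectors contains $[0,1/k]^s$. Indeed, each point of this cube is the average, over the $k$ colors, of $k$ times its restriction to that color.

Map each indicator vector $\chi$ to $\frac12H(\chi-\frac1{2k}\mathbf 1)$. The images lie in $[-1,1]^s$, because $\chi$ has at most one nonzero entry per group and each group has at most $k$ coordinates. Their convex hull contains

$$Z=\tfrac1{2k}H\,[-\tfrac12,\tfrac12]^s,\qquad\operatorname{vol}Z\ge(4\sqrt k)^{-s}.$$

Each coordinate of a uniform point $\xi\in Z$ is a sum of at most $k$ independent centered terms, with ranges of length at most $1/(2k)$. Hoeffding's lemma gives

$$\mathbb Ee^{|\xi_j|/\sqrt\rho}\le2e^{1/(32k\rho)}\le5/2.$$

By Markov's inequality, the points with $\sum_je^{|\xi_j|/\sqrt\rho}\le5s$ make up at least half of the volume of $Z$.

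Among these points, take a maximal set with pairwise $\ell_1$-distances at least $d=s\,2^{-b/s}/(44\sqrt k)$. The $\ell_1$-balls of radius $d$ around its members cover that part of $Z$. Each ball has volume $(2d)^s/s!\le(2ed/s)^s$. So the number of members is at least

$$\tfrac12\,2^b\Big(\frac{22}{4e}\Big)^s>2^b.$$

Since $2^{-b/s}\ge1/(2K)$ and $1/k\ge\rho/8$, we also have $d\ge s\sqrt R/250$.

Use the images of the indicator vectors as rows, repeating some to obtain $m$ rows. Let $X$ contain one strategy for each member of the separated set. Finally, repeat the $s$ columns cyclically to obtain $n$ columns. Each column appears between $n/(2s)$ and $2n/s$ times, which gives (7). ∎

**Theorem 10.** *Let $m\ge2$ and $n,b\ge1$.*

*(a) For every smooth generator $g$, there is an $m\times n$ game in which, for every $p\in[0,1]$, every formulation of $F_p$ with $b$ integer variables has error at least $c_gR$. The constant $c_g>0$ depends only on $g$.*

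*(b) For every logit generator, there is an $m\times n$ game in which, for every $p\in[0,1/2]$, every such formulation has error at least $c_0\min\{1,(\lambda+\lambda^2)\rho\}/K^2$. The constant $c_0>0$ is absolute.*

*Proof.* Take $S$ and $X$ from Lemma 9. Define $A_{ij}=(7+S_{ij})/8$ and $B_{ij}=t_0+\tau S_{ij}$, where $t_0$ and $\tau>0$ are chosen below. Then $F_p(x)=\sum_jf(\xi_j(x))$, where

$$f(\xi)=\Big(\frac{7+\xi}8-p\Big)g(t_0+\tau\xi),\qquad f''(\xi)=\frac\tau4g'(t_0+\tau\xi)+\Big(\frac{7+\xi}8-p\Big)\tau^2g''(t_0+\tau\xi).$$

Write $g_0=g(t_0)$. In each part we find $a>0$ such that, for all $\xi\in[-1,1]$,

$$g(t_0+\tau\xi)\le g_0e^{|\xi|/\sqrt\rho},\qquad f''(\xi)\ge a\,g_0e^{-|\xi|/\sqrt\rho}.\tag{8}$$

For (a), choose $t_0\in(0,1)$ with $g'(t_0)>0$. Take $\tau$ so small that $[t_0-\tau,t_0+\tau]\subseteq[0,1]$, that $\tau|g'|\le g$, and that $f''\ge\tau g'(t_0)/8$ for all $p\in[0,1]$. This is possible because $g'$ is continuous and $g''$ is bounded. As $\rho\le1$, (8) holds with $a=\tau g'(t_0)/(8g_0)$, which depends only on $g$.

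For (b), choose $t_0=1/2$ and $\tau=\min\{1/2,\,1/(\lambda\sqrt\rho)\}$, and put $\mu=\lambda\tau\le1/\sqrt\rho$. Since $(7+\xi)/8-p\ge1/4$, (8) holds with

$$a=\frac{\mu+\mu^2}4\ge\frac1{16}\min\Big\{\lambda+\lambda^2,\frac1\rho\Big\}.$$

Both parts now follow if we show that any error bound $\eta$ is at least an absolute multiple of $aR$.

Fix $\epsilon>0$. For each $x\in X$, choose a point of the formulation with integral $\sigma$ and $\theta\ge F_p(x)-\eta D(x)-\epsilon$. Since $|X|>2^b$, two strategies $x\ne x'$ have integer vectors that agree modulo 2. The midpoint of their two points belongs to the formulation and again has integral $\sigma$.

Let $x^\circ=(x+x')/2$. By (7), (8) and the convexity of $\xi\mapsto e^{|\xi|/\sqrt\rho}$, each of $D(x),D(x'),D(x^\circ)$ is at most $10ng_0$. Using $\Psi(x^\circ)\le F_p(x^\circ)+\eta D(x^\circ)$, we obtain

$$\frac{F_p(x)+F_p(x')}2-F_p(x^\circ)\le20\,\eta\,ng_0+\epsilon.\tag{9}$$

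Let $M_j$ be the larger of $e^{|\xi_j(x)|/\sqrt\rho}$ and $e^{|\xi_j(x')|/\sqrt\rho}$. Then $\sum_jM_j\le20n$, and $f''\ge ag_0/M_j$ between $\xi_j(x)$ and $\xi_j(x')$. By strong convexity, Cauchy–Schwarz and (7), the left side of (9) is at least

$$\frac{ag_0}8\sum_j\frac{(\xi_j(x)-\xi_j(x'))^2}{M_j}\ge\frac{ag_0}8\cdot\frac{\|\xi(x)-\xi(x')\|_1^2}{20n}\ge\frac{ag_0\,nR}{4\cdot10^7}.$$

Letting $\epsilon\to0$ gives $\eta\ge aR/(8\cdot10^8)$. ∎

In these games the two players have identical payoffs, up to a positive affine rescaling of the leader's. Thus linear dependence does not improve the worst-case rate. The value $p=1/2$, covered by both parts, is the first one that the binary search tries.

**Corollary 11.** *Consider the least error achievable with $b$ integer variables, in the worst case over $m\times n$ games and $p\in[0,1]$. For each smooth generator it is $\Theta(R)$, with constants depending only on the generator. For logit generators with $n<m$ and $0<\lambda\le2^n$, it is*

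$$\Theta\Big(\min\{1,(\lambda+\lambda^2)\rho\}\cdot4^{-b/n}\Big),$$

*with absolute constants.*

*Proof.* The lower bounds are Theorem 10, and the first upper bound is Theorem 6. For logit generators with $\lambda\ge1$, take the better of Theorem 6 and Proposition 8. If $\lambda<1$, then $(\lambda+\lambda^2)\rho\le2$ and Theorem 6 suffices. ∎

## 6 Conclusion

We determined, up to constant factors, the worst-case accuracy with which $b$ integer variables can represent the Dinkelbach subproblem for a smooth generator. The resulting guarantee on the leader's utility holds in all general-sum games, and its dependence on the logit precision is polynomial.

The results are theoretical. Fewer binary variables need not make a solver faster, and we have not tested the programs. Formulations tailored to approximate the subproblem only near its maximizers lie outside our lower bound.
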